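# The cost of the queue order in selective update algorithms for monotone optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the queue policy affects the selective update algorithm of Consolini, Laurini and Locatelli on sparse contractive problems. The worst-case number of updates per variable is an explicit power of the inverse tolerance, and both the LIFO and the Dijkstra-like policy attain it. On large random problems these two policies still follow a power law. Its exponent is the similarity dimension of the coefficients of a single constraint, whatever the number of constraints. On a fixed problem, the cost of the Dijkstra-like policy is governed by the nesting of cycles in the graph of active constraints.

***Index terms—*** Dynamic programming, Label-correcting methods, Average-case analysis, Similarity dimension, Cycle rank

## 1 Introduction

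This paper concerns problems of the form

$$
\max_x f(x)\quad\text{subject to}\quad 0\le x\le g(x),\qquad g(x)=\bigwedge_{\ell=1}^{L}\{A_\ell x+b_\ell\}\wedge\mathbf 1 . \tag{1}
$$

Here $x\in\mathbb R^n$, $f$ is strictly increasing in each component, $b_\ell\ge0$, and $\wedge$ is the component-wise minimum. The upper bound on $x$ has been scaled to the all-ones vector $\mathbf 1$.

Fix $d\ge2$ and positive numbers $a=(a_1,\dots,a_d)$ with $\gamma:=\sum_k a_k<1$. We say that Problem (1) has *profile* $a$ if

$$
[A_\ell x]_i=\sum_{k=1}^d\alpha_{i\ell k}\,x_{J(i,\ell,k)},\qquad 0\le\alpha_{i\ell k}\le a_k,\quad J(i,\ell,k)\ne i. \tag{2}
$$

Then $g$ is a monotone $\gamma$-contraction in the infinity norm, and its fixed point $x^+$ solves (1).

Consolini, Laurini and Locatelli [1] show that speed planning and dynamic programming lead to problems of form (1). They propose the following method.

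> **Algorithm 1.** Input: a tolerance $\epsilon>0$ and a vector $x_0$ with $g(x_0)\le x_0\le\mathbf 1$.
>
> 1. Set $x:=x_0$ and $Q:=\{i: x_i-g_i(x)>\epsilon\}$.
> 2. While $Q\neq\varnothing$: extract an index $i$ from $Q$, *update* it by $x_i:=g_i(x)$, and insert every $j\notin Q$ with $x_j-g_j(x)>\epsilon$.

They compare four extraction policies.

- *Variation* takes the largest residual $x_i-g_i(x)$.
- *Value* takes the smallest $x_i$, in imitation of Dijkstra's algorithm. We break ties by least index.
- *FIFO* keeps $Q$ as a queue.
- *LIFO* keeps $Q$ as a stack, in which an index already present keeps its position. We sort the initial stack with the least index on top.

In their experiments, Value and LIFO are much slower than the other two, and they also scale differently. On the small-world instance of [1], each further digit of accuracy adds about a thousand multiplications under FIFO, but roughly doubles the count under Value. This looks like a power law, which is unexpected for a contraction. We ask: *is there a power law, and what determines its exponent?*

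The answer involves two numbers. Define $\sigma\in(0,1)$ and $\tau\in[\sigma,1]$ by

$$
\sum_{k=1}^d a_k^{\sigma}=1,\qquad\qquad \tau=\min\{1,s\},\ \text{ where }\ L\sum_{k=1}^d a_k^{s}=1. \tag{3}
$$

The first is Moran's equation for the dimension of a self-similar set [11]. For equal coefficients, $\sigma=\ln d/\ln(d/\gamma)$. We show that $\tau$ is the worst-case exponent and $\sigma$ is the typical one.

Section 2 isolates the property that makes Value and LIFO slow. Sections 3 and 4 treat worst-case and random problems. Section 5 considers a fixed problem as $\epsilon\to0$. The longer proofs are collected in the appendix.

### 1.1 Related problems

#### 1.1.1 Shortest paths and worklist solvers

Dijkstra's order with negative arc lengths, and the LIFO order, can need exponentially many steps on specially built shortest path instances [9, 14]. These results concern growth in $n$, without contraction. For general monotone equations, the usual estimate is the height of the lattice times the size of the system; see [3, Theorem 7] for the least-index policy. Its counterpart here is the bound $n/\epsilon$ given by the termination proof in [1].

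#### 1.1.2 Linear systems and PageRank

For $L=1$, Algorithm 1 is a residual push method. The bound of Andersen, Chung and Lang [4], valid for any order of pushes, is linear in $1/\epsilon$. Wu, Gan, Wei and Zhang [15] obtain a logarithmic bound for FIFO. Ozdaglar, Shah and Yu [13] give degree-dependent powers of $1/\epsilon$ as upper bounds for computing one component under particular orders.

Random and adversarial arrival orders have been compared for Monte Carlo maintenance of PageRank by Bahmani, Chowdhury and Goel [5] and by Lofgren [10]. Sections 3 and 4 draw a similar contrast, for a different cost and a nonlinear map.

#### 1.1.3 Averaging systems

Chazelle [7] counts the steps of size at least $\epsilon$ in an averaging system by summing a concave function of the step sizes. He obtains sharp powers of $\log(1/\epsilon)$ for fixed $n$. We borrow this device in Proposition 3.1, and the lower bound of Section 5 resembles his nested construction.

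### 1.2 Statement of Contribution

We prove the following results on the number $N$ of updates.

- Every policy has $N=O(n\epsilon^{-\tau})$. For every $a$ and $L$, Value and LIFO attain this bound (Propositions 3.1 and 3.3).
- On large random problems, Value and LIFO have $N=n\epsilon^{-\sigma}$ up to one logarithmic factor, for every $L$ (Proposition 4.1). This is the main result.
- On a fixed nondegenerate problem, started near its solution, Value has $N=\Theta(\log^h(1/\epsilon))$. The integer $h$ is explicit and is at least the cycle rank of the graph of active constraints (Proposition 5.1).

We know of no earlier sharp exponent for these policies, nor of a polynomial lower bound in $1/\epsilon$ on random problems.

### 1.3 Notation

We set $\xi=x-g(x)$, $\epsilon'=\epsilon/(1-\gamma)$, $\Lambda=\ln(1/\epsilon)$ and $a_{\min}=\min_k a_k$. The number of updates of $j$ is $N_j$. The *size* of an update is the decrease that it produces. Outside Section 5, the positive constants $c,C$ depend only on $a$, $L$ and the parameter $\beta$ of Section 4. The tolerance is always small enough in terms of the same data.

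## 2 Characterization of the queue policies

By monotonicity, updates preserve $\xi\ge0$, and $\xi_j$ does not decrease between updates of $j$. Thus $x$ decreases, $x\ge x^+\ge0$, $N_j\le1/\epsilon$, and $Q=\{j:\xi_j>\epsilon\}$ at every extraction. We will also use the standard fact that, for a monotone $\gamma$-contraction $\phi$ with fixed point $y$,

$$
0\le x-\phi(x)\le\epsilon\mathbf 1\quad\Longrightarrow\quad y\le x\le y+\epsilon'\mathbf 1. \tag{4}
$$

**Remark 2.1.** Familiar arguments (compare [15]) give $N=O(n\Lambda)$ for FIFO and Variation. Let $e=x-x^+$. One pass through the FIFO queue has at most $n$ updates and replaces $\|e\|_\infty$ by at most $\gamma\|e\|_\infty+\epsilon$. One Variation update lowers $\|e\|_1$ by $\|\xi\|_\infty\ge(1-\gamma)\|e\|_1/n$. In both cases $\|e\|_1\le2n\epsilon'$ after $O(n\Lambda)$ updates, and only $O(n)$ updates can follow.

It is suggested in [1] that Value and LIFO dwell on a subset of the variables before turning to the others. The next definition makes this precise.

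**Definition 2.2.** Suppose that $x_0=\mathbf 1$ and that $Q$ initially contains every index. An index is *released* at its first update. A run is *incremental* if indices are released in the order $1,\dots,n$, each at a moment when $Q$ contains no previously released index.

From such a start, Value is incremental because released variables are smaller than $1$. LIFO is incremental because the unreleased indices stay at the bottom of the stack.

*Stage* $t$ of an incremental run begins with the release of $t$ and lasts until just before the next release, or until termination. Let $y^t$ be the solution of

$$
y_i=g_i(y)\quad(i\le t),\qquad y_i=1\quad(i>t).
$$

**Lemma 2.3.** *At the end of stage $t$, we have $y^t\le x\le y^t+\epsilon'\mathbf 1$. If $y_j^{t-1}-y_j^t>\epsilon'$, then $j$ is updated during stage $t$.*

*Proof.* At the end of the stage no index $i\le t$ is in $Q$, so (4) applies to the map defining $y^t$. Hence $x_j$ starts the stage at or above $y_j^{t-1}$ and ends it at or below $y^t_j+\epsilon'$. ∎

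The exponents (3) enter through a classical count. Consider a finite alphabet whose letters have weights $c_i\in[a_{\min},\gamma]$, with $\sum_i c_i^s=1$. The weight $w(v)$ of a word $v$ is the product of the weights of its letters. For $0<\delta<1$, let $W(\delta)$ be the set of words of weight at most $\delta$ whose proper prefixes all have weight greater than $\delta$.

**Lemma 2.4.** *i) Words in $W(\delta)$ have weight greater than $a_{\min}\delta$ and length at most $\lceil\log_\gamma\delta\rceil$. Moreover, $\delta^{-s}\le|W(\delta)|\le(a_{\min}\delta)^{-s}$.*

*ii) If $s<1$, then, summing over all words,*

$$
\sum_v\min\{1,w(v)/\epsilon\}\le K_s\epsilon^{-s},\qquad K_s:=\frac1{1-\gamma^s}+\frac1{1-\gamma^{1-s}}.
$$

*Proof.* Draw an infinite sequence of independent letters with probabilities $c_i^s$. It begins with $v$ with probability $w(v)^s$. Therefore $\sum w(v)^s\le1$ over any set in which no word is a prefix of another, with equality for $W(\delta)$. The bounds on weight and length are immediate, and i) follows.

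For each $p\in\mathbb Z$, the words with $\gamma^{p+1}<w(v)/\epsilon\le\gamma^p$ form such a set. On it, the ratio of $\min\{1,w/\epsilon\}$ to $(w/\epsilon)^s$ is at most $\gamma^{p(1-s)}$ if $p\ge0$, and at most $\gamma^{-(p+1)s}$ if $p<0$. Summing over $p$ gives ii). ∎

## 3 Characterization of the worst case

**Proposition 3.1.** *For every problem with profile $a$, every admissible $x_0$ and every policy, $N_j\le C\epsilon^{-\tau}$ for all $j$. If $L\gamma<1$, one can take $C=K_\tau$.*

*Proof.* If $L\gamma\ge1$, then $\tau=1$ and $N_j\le1/\epsilon$ suffices. Let $L\gamma<1$, so that $\tau<1$. For the given run and $z>0$, set

$$
M(z)=\max_j\sum_{\text{updates of }j}\min\{1,z\cdot\text{size}\}.
$$

Then $N_j\le M(1/\epsilon)$. Also $M(z)\le z$, since each variable decreases by at most $1$ in total.

The size of an update of $j$ equals the decrease of $g_j(x)$ since the previous update of $j$. For the first update, it equals the decrease since the start plus the initial residual, which is at most $1$. By (2), the decrease of $g_j$ over any period is at most the sum, over $\ell$ and $k$, of $a_k$ times the sizes of the updates of $J(j,\ell,k)$ in that period. The periods are disjoint and $\min\{1,\cdot\}$ is subadditive. Hence

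$$
M(z)\le\min\{1,z\}+L\sum_kM(a_kz).
$$

Give the letter $(\ell,k)$ weight $a_k$. Iterating $m$ times, we obtain

$$
M(z)\le\sum_{|v|<m}\min\{1,zw(v)\}+z(L\gamma)^m.
$$

Let $m\to\infty$ and apply Lemma 2.4 ii) with $s=\tau$. ∎

**Remark 3.2.** Piecewise linearity plays no role here. Let $g:[0,1]^n\to[0,1]^n$ be monotone, with each $g_j$ depending on $d$ other variables with Lipschitz constants $a_1,\dots,a_d$. The same proof gives $N_j\le K_\sigma\epsilon^{-\sigma}$.

The exponent $\tau$ cannot be lowered. The construction is in the appendix.

**Proposition 3.3.** *For every $n\ge C\epsilon^{-\tau}$ there is a problem with $n$ variables, profile $a$ and $g(\mathbf 1)\le\gamma\mathbf 1$ on which every incremental run has $N\ge c\,n\epsilon^{-\tau}$. In particular, this holds for Value and LIFO started at $\mathbf 1$.*

## 4 Characterization of random problems

Fix $0<\beta<1-\gamma$ and set $\theta=1-\gamma-\beta$. A *random problem* is defined by (2) with $\alpha_{i\ell k}=a_k$ and the following independent choices:

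- each $J(i,\ell,k)$ is uniform on $\{1,\dots,n\}\setminus\{i\}$;
- each entry of each $b_\ell$ is uniform on $[0,\beta]$.

This is a discounted decision process in which each state has $L$ actions, each with a random cost and $d$ random successors. Since $g(\mathbf 1)\le(1-\theta)\mathbf 1$, Value and LIFO started at $\mathbf 1$ are incremental.

**Proposition 4.1.** *There is a constant $\nu$ such that, if $n\ge\epsilon^{-\nu}$, then with probability at least $1-\epsilon$ every incremental run on a random problem satisfies*

$$
c\,\frac{n\,\epsilon^{-\sigma}}{\ln(1/\epsilon)}\ \le\ N\ \le\ C\,n\,\epsilon^{-\sigma}.
$$

*For $L=1$, the upper bound can be replaced by $Cn\epsilon^{-\sigma}/\ln(1/\epsilon)$.*

For example, if $a=(1/4,1/4)$, then Value and LIFO need $\epsilon^{-1/2+o(1)}$ updates per variable for every $L$. The worst case is $\Theta(1/\epsilon)$ as soon as $L\ge2$, while FIFO needs $O(\log(1/\epsilon))$.

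The proof replaces the neighborhood of a variable by a tree, as in the objective method [2]. We first express $N_j$ through the jumps of a step function on that tree, and then estimate the jumps.

### 4.1 Tree associated to a variable

Give the variables independent marks $u_i$, uniform on $[0,1]$, and release them in increasing order of their marks. This does not change the assertion, because the law of the problem is invariant under renumbering. Write $y(u)$ for the vector $y^t$ in which exactly the variables with marks at most $u$ are released.

Let $r=\lceil\log_\gamma\epsilon\rceil+1$, and let $T$ be the tree of words of length at most $r$ in the letters $(\ell,k)$. Label its root $\varnothing$ by $j$. If $v$ has label $i$, label its child $v\ell k$ by $J(i,\ell,k)$. We call $j$ *tree-like* if all labels are distinct. In that case we identify nodes with their labels, and the data $u_v$ and $b_{v\ell}:=[b_\ell]_v$ are independent.

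For $u\in[0,1]$ define, from the leaves upward,

$$
q_{v\ell}(u)=b_{v\ell}+\sum_ka_kZ_{v\ell k}(u),\qquad
Z_v(u)=\begin{cases}1,&|v|=r\ \text{ or }\ u_v>u,\\ \min_\ell q_{v\ell}(u),&\text{otherwise.}\end{cases}
$$

We have $q_{v\ell}\le1-\theta$ and, by induction,

$$
0\le Z_v(u)-y_v(u)\le\gamma^{r-|v|}. \tag{5}
$$

The function $Z_\varnothing$ is nonincreasing and changes only at the marks $u_v$ with $|v|<r$. Denote its jump at $u_v$ by $D_v=Z_\varnothing(u_v^-)-Z_\varnothing(u_v)$, and set

$$
X=|\{v:D_v>2\epsilon'\}|,\qquad Y=1+\sum_v\min\{1,D_v/\epsilon\}.
$$

**Lemma 4.2.** *If $j$ is tree-like, every incremental run satisfies $X\le N_j\le 6Y/(1-\gamma)$.*

*Proof.* If $D_v>2\epsilon'$, then by (5) the function $y_j$ jumps by more than $\epsilon'$ at $u_v$. Lemma 2.3 gives the lower bound.

For the upper bound, consider the stage that releases the variable with mark $t$. Say that a node $v$ *agrees with* $s\in\{t^-,t\}$ if

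$$
|x_v-Z_v(s)|\le\epsilon'+\gamma^{r-|v|}.
$$

During the stage, $y(t)\le x\le y(t^-)+\epsilon'\mathbf 1$. By (5), a node with $Z_v(t^-)=Z_v(t)$ therefore agrees with both values of $s$. This includes all leaves.

We claim that, at each moment of the stage, every node agrees with at least one value of $s$. We argue from the leaves upward. If $v$ has not yet been updated in this stage, it agrees with $t^-$ by Lemma 2.3 and (5).

Otherwise, consider the latest update of $v$. At most one child has a jump at $t$, so at that moment all children agreed with a common $s$. If $v$ is the variable being released, no child has a jump and we take $s=t$. In either case $Z_v(s)=\min_\ell q_{v\ell}(s)$, and so

$$
|x_v-Z_v(s)|\le\gamma\,(\epsilon'+\gamma^{r-|v|-1}).
$$

This proves the claim.

Thus every value taken by $x_j$ is within $2\epsilon'$ of the range of $Z_\varnothing$. The intervals of length $\epsilon$ centered at these values are disjoint and lie in the $3\epsilon'$-neighborhood of that range. This neighborhood has measure at most $6\epsilon'+\sum_v\min\{D_v,6\epsilon'\}\le6\epsilon'Y$. ∎

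### 4.2 Jumps at the root

For a word $\kappa=k_1\cdots k_m$ with $m<r$, let $T_\kappa$ be the set of the $L^m$ nodes $(\ell_1,k_1)\cdots(\ell_m,k_m)$. All have weight $w(\kappa)=a_{k_1}\cdots a_{k_m}$. The next lemma explains why $L$ disappears from the exponent: on average at most one of these nodes affects the root, and the intervening minima do not absorb its effect too often.

**Lemma 4.3.** *Let $\eta=\min\{\theta,\beta(1-\gamma)/(4L)\}$. With independent data on $T$, we have $D_v\le w(\kappa)$ for all $v\in T_\kappa$, and*

$$
\sum_{v\in T_\kappa}\mathbb P(D_v>0)\le1,\qquad\sum_{v\in T_\kappa}\mathbb P\big(D_v\ge\eta\, w(\kappa)\big)\ge\frac1{8(m+1)}.
$$

*For $L=1$, the first sum is at most $1/(m+1)$.*

The lemma is proved in the appendix.

*Proof of Proposition 4.1.* First consider independent data on $T$. We apply Lemma 2.4 to the alphabet $\{1,\dots,d\}$, with $s=\sigma$. Lemma 4.3 gives

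$$
\mathbb EY\le1+\sum_\kappa\min\{1,w(\kappa)/\epsilon\}\le1+K_\sigma\epsilon^{-\sigma}.
$$

If $L=1$, each term gains a factor $1/(|\kappa|+1)$. Only $O(\epsilon^{-\sigma/2})$ words have length below $\sigma\Lambda/(2\ln d)$, so in that case $\mathbb EY\le C\epsilon^{-\sigma}/\Lambda$.

Next, set $\delta=2\epsilon'/(\eta a_{\min})$. Every $\kappa\in W(\delta)$ has length less than $r$ and satisfies $\eta w(\kappa)>2\epsilon'$. Hence

$$
\mathbb EX\ge\frac{|W(\delta)|}{8r}\ge c\,\frac{\epsilon^{-\sigma}}{\Lambda}.
$$

We now return to the random problem. Let $B=|T|$, so that $0\le X,Y\le B$. Exposing the labels one at a time shows that $j$ fails to be tree-like with probability at most $B^2/n$. Likewise, the trees of two distinct variables contain a repeated label, within or between them, with probability at most $4B^2/n$.

Let $X_j,Y_j$ be the values of $X,Y$ on the tree of $j$, set to zero if $j$ is not tree-like. Conditionally on $J$, two trees without repeated labels carry independent copies of the data. Therefore

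$$
\mathbb E\Big(\frac1n\sum_jX_j-\mathbb EX\Big)^2\le\frac{B^2}{n}+\frac{4B^4}{n},
$$

and the same holds for $Y$. Except with probability $40B^4/n$, the two averages are within $1/2$ of $\mathbb EX$ and $\mathbb EY$.

The expected number of variables that are not tree-like is at most $B^2$. Except with probability $B^2/(\epsilon n)$, there are at most $\epsilon n$ of them, and they account for at most $n$ updates.

Since $B\le(Ld)^{r+1}$ is bounded by a fixed power of $1/\epsilon$, the failure probabilities sum to at most $\epsilon$ when $\nu$ is large enough. Summing Lemma 4.2 over the tree-like variables completes the proof. ∎

**Remark 4.4.** A power law also holds on undirected graphs. Let $L=1$ and $b_1\le\beta\mathbf 1$. Let $A_1$ be $\gamma/d$ times the adjacency matrix of a $d$-regular graph of girth greater than $2r$, where $d\ge3$, and number the vertices at random.

Consider a path with $m$ edges ending at $j$. With probability $1/(m+1)$ its first vertex is released last, and this release then lowers $y_j$ by at least $\theta(\gamma/d)^m$. Take the largest $m$ for which this exceeds $\epsilon'$. There are $d(d-1)^{m-1}$ vertices at distance $m$ from $j$, so Lemma 2.3 gives, for incremental runs,

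$$
\mathbb EN\ge c\,n\,\epsilon^{-\ln(d-1)/\ln(d/\gamma)}/\Lambda.
$$

Proposition 3.1 bounds the exponent from above by $\ln d/\ln(d/\gamma)$.

## 5 Convergence speed on a fixed problem

We now fix the problem and let $\epsilon\to0$. Constants may depend on the problem and on $x_0$. We assume *nondegeneracy*: the components of $x^+$ are distinct and smaller than $1$, and for each $i$ a single $\ell$ attains the minimum in $g_i(x^+)$.

Let $A^*$ be the matrix of the minimizing rows, and number the variables so that $x_1^+<\dots<x_n^+$. Choose $0<\rho<1-x_n^+$ so small that, on the box $\mathcal B=\{x:x^+\le x\le x^++\rho\mathbf 1\}$,

$$
g(x)=x^++A^*(x-x^+)\qquad\text{and}\qquad x_1<\dots<x_n.
$$

Inside $\mathcal B$, Value always extracts the least index in $Q$.

Let $H$ be the digraph with an arc $i\to j$ whenever $A^*_{ji}>0$. Let $R(m)$ be the set of indices $j<m$ that can be reached from $m$ by a path inside $\{1,\dots,m\}$. Adapting a term of Bourdoncle [6], we call $m$ a *head* if it lies on a cycle inside $\{1,\dots,m\}$. Define $h$ as the largest length of a sequence of heads

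$$
m_1>m_2>\dots>m_h,\qquad m_{p+1}\in R(m_p). \tag{6}
$$

Define $h_0\le h$ in the same way, using only sequences contained in one strongly connected component of $H$.

The *cycle rank* of a digraph [8] is $0$ if the digraph is acyclic. For a strongly connected digraph with a cycle, it is $1$ plus the least cycle rank obtainable by deleting a vertex. In general, it is the maximum over the strongly connected components.

**Proposition 5.1.** *On a nondegenerate problem, the Value policy has the following properties.*

*i) If $x_0\in\mathcal B$ exceeds $x^+$ in every component, then $N=\Theta(\Lambda^h)$.*

*ii) If $x_0=\mathbf 1$, then $N=\Omega(\Lambda^{h_0})$.*

*iii) Whatever the order of the components of $x^+$, $h_0$ is at least the cycle rank of $H$.*

The proof is given in the appendix. If $H$ is symmetric, its cycle rank is its treedepth minus one, which is at least its treewidth [12]. On a $k\times k$ grid with $k\ge2$, for instance, Value needs $\Omega(\Lambda^k)$ updates, against $O(\Lambda)$ for FIFO.

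We close with the limits of these results. For $L\ge2$, a logarithmic factor separates the two bounds of Proposition 4.1. The transition between the regimes of Sections 4 and 5 is not described. The experiments in [1] use undirected graphs, random coefficients and very small tolerances relative to $n$, so we do not claim to predict their measured slopes. Finally, the lower bounds do not cover the variant of LIFO that moves an index already in the stack to the top.

## Appendix: Proofs of the Main Results

### A.1 Proof of Proposition 3.3

If $L\gamma>1$, divide $a$ by $L\gamma$. This leaves $\tau=1$, and a problem with the smaller profile also has the original one. We may therefore assume that $L\gamma\le1$ and $L\sum_ka_k^\tau=1$.

Give the letter $(\ell,k)$ weight $a_k$. Set $\delta=\epsilon'/(a_1^2a_{\min})$ and $W=W(\delta)$. Call the proper prefixes of words in $W$ *inner* words. The variables and their constraints are as follows.

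- Each inner word $v$ is a variable, with
$$g_v(x)=\min_\ell\Big\{(\ell-1)\gamma^2+\sum_ka_kx_{v\ell k}\Big\}.$$
- Each $v\in W$ gives two variables $v,v'$, with $g_v(x)=a_1x_{v'}$ and $g_{v'}(x)=0$.
- Every remaining variable $j$ is a *copy*, with $g_j(x)=a_1x_\varnothing$.

A single constraint is repeated $L$ times. The problem has profile $a$, and $g(\mathbf 1)\le\gamma\mathbf 1$. There are at most $|W|$ inner words. By Lemma 2.4, at least half of the variables are copies when $n\ge6(a_{\min}\delta)^{-\tau}$.

We define lists $S(v)$ recursively. For $v\in W$, let $S(v)=(v')$. For inner $v$, let $S(v)$ be the concatenation, for $\ell=L,L-1,\dots,1$, of

$$
v\ell1,\ \dots,\ v\ell d,\ \ S(v\ell1),\ \dots,\ S(v\ell d).
$$

Number the copies first, then $\varnothing$, and then the list $S(\varnothing)$.

Suppose that variable $t$ belongs to $S(v\ell k)$. Then $v$ and $v\ell1,\dots,v\ell d$ precede $t$. At both $y^{t-1}$ and $y^t$, the terms of $g_v$ compare as follows.

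- Term $\ell$ is at most $\ell\gamma^2\le\gamma$, because released variables are at most $\gamma$.
- Terms $\ell'>\ell$ are at least $\ell\gamma^2$.
- Terms $\ell'<\ell$ are at least $\gamma$, because their variables are unreleased.

Hence term $\ell$ attains the minimum at both vectors. Only the child $v\ell k$ changes, so

$$
y_v^{t-1}-y_v^t=a_k\,(y_{v\ell k}^{t-1}-y_{v\ell k}^t).
$$

For $v\in W$, releasing $v'$ lowers $y_v$ by $a_1$. Applying the identity at each proper prefix of $v$, we find that every copy is lowered by $a_1^2w(v)>\epsilon'$. By Lemma 2.3, each copy is updated at least $|W|\ge\delta^{-\tau}$ times. ∎

### A.2 Proof of Lemma 4.3

Almost surely the marks are distinct and, for all $u$, the $L$ terms $q_{v\ell}(u)$ at each node are distinct. Let $\Gamma_v(u)$ be the difference between the two smallest terms, with $\Gamma_v=\infty$ if $L=1$.

Define a path by $V_0(u)=\varnothing$ and $V_{p+1}(u)=V_p(u)\,\ell\,k_{p+1}$, where $\ell$ is the minimizing term at $V_p(u)$. This is defined whether or not the nodes are released.

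*Step 1: propagation of a jump.* Let $v\in T_\kappa$ have prefixes $v_0,\dots,v_m=v$, and let $\delta_p$ be the jump of $Z_{v_p}$ at $u_v$. Then $\theta\le\delta_m\le1$ and $\delta_0=D_v$. For $p<m$, only the term at $v_p$ that contains $v_{p+1}$ can jump. If $u_{v_p}<u_v$ and this term is the minimizer at time $u_v$, then

$$
\delta_p=\min\{\Gamma_{v_p}(u_v),\,a_{k_{p+1}}\delta_{p+1}\}. \tag{7}
$$

Otherwise $\delta_p=0$. In particular, $D_v\le w(\kappa)$. Consider the events

$$
\begin{aligned}
E_v(u)&=\{V_m(u)=v,\ \text{ and }u_{v_p}\le u\text{ for all }p\le m\},\\
F_v(u)&=E_v(u)\cap\{\Gamma_{v_p}(u)\ge\eta\gamma^{m-p}\text{ for all }p\le m\}.
\end{aligned}
$$

If $D_v>0$, then $E_v(u_v)$ occurs. On $F_v(u_v)$, induction in (7) gives $\delta_p\ge\eta\, a_{k_{p+1}}\cdots a_{k_m}$, so that $D_v\ge\eta w(\kappa)$.

For fixed $u$, each of the two events is the intersection of $\{u_v\le u\}$ with an event independent of $u_v$, obtained by declaring $v$ released. Consequently,

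$$
\mathbb P(E_v(u_v))=\int_0^1\mathbb P(E_v(u))\,\frac{du}u,\qquad
\mathbb P(F_v(u_v))=\int_0^1\mathbb P(F_v(u))\,\frac{du}u. \tag{8}
$$

*Step 2: the upper bound.* For fixed $u$, the events $E_v(u)$ with $v\in T_\kappa$ are disjoint and imply $u_\varnothing\le u$. Their probabilities sum to at most $u$. If $L=1$, the sum equals $u^{m+1}$. Both upper bounds follow from (8).

*Step 3: the bias of the minimizing path.* Fix $u$, $p\le m$ and $z>0$, and omit $u$ from the notation. Call a node $v$ of depth $p$ *bad* if $u_v>u$ or $\Gamma_v<z$. We claim that

$$
\mathbb P(V_p\text{ is bad})\le1-u+Lz/\beta. \tag{9}
$$

For $L=1$ the path is deterministic and the claim is clear. Let $L\ge2$.

The $L$ terms at $v$ are independent and identically distributed, with density at most $1/\beta$. Let $G(y)=\mathbb P(q_{v\ell}>y)$. Given that the minimum equals $y$, the other $L-1$ terms have their original law conditioned to exceed $y$. Moreover, $u_v>u$ if and only if $Z_v=1$, and $G(1)=0$. It follows that

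$$
\mathbb P(v\text{ is bad}\mid Z_v)\le\psi(Z_v),\qquad\psi(y):=\min\Big\{1,\frac{(L-1)z}{\beta\,G(y)}\Big\},
$$

where $\psi=1$ if $G=0$. The function $\psi$ is nondecreasing.

The variable $G(\min_\ell q_{v\ell})$ is the maximum of $L$ independent uniform variables, so its reciprocal has mean $L/(L-1)$. Hence $\mathbb E\psi(Z_v)\le1-u+Lz/\beta$.

The event $\{V_p=v\}$ is determined by $Z_v$ and the data outside the subtree of $v$. Lowering $Z_v$ can only lower the terms that lead to $v$, and it leaves their competitors unchanged. The conditional probability of this event, given the data in the subtree, is therefore a nonincreasing function $\pi(Z_v)$. A nondecreasing and a nonincreasing function of one random variable have nonpositive covariance, so

$$
\mathbb P(V_p=v,\ v\text{ is bad})\le\mathbb E[\psi(Z_v)\pi(Z_v)]\le(1-u+Lz/\beta)\,\mathbb P(V_p=v).
$$

Summing over $v$ proves (9).

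*Step 4: the lower bound.* Let $u\ge1-\frac1{4(m+1)}$. Apply (9) with $z=\eta\gamma^{m-p}$, for $p=0,\dots,m$. The probability that none of the events $F_v(u)$, $v\in T_\kappa$, occurs is at most

$$
(m+1)(1-u)+\frac{L\eta}{\beta(1-\gamma)}\le\frac12.
$$

Integrating over these values of $u$ in (8) gives $\sum_v\mathbb P(F_v(u_v))\ge\frac1{8(m+1)}$. ∎

### A.3 Proof of Proposition 5.1

First consider a run inside $\mathcal B$. An *$m$-phase* is a maximal block of consecutive updates of indices at most $m$. The *cascade* of an update of $m$ consists of the updates after it and before the next update of an index at least $m$, or before termination.

No index smaller than $m$ is in $Q$ when $m$ is extracted, or when its cascade ends. An index enters $Q$ only after an update of one of its in-neighbors in $H$. Hence the cascade contains only indices of $R(m)$.

*Upper bound in i).* If $m$ is not a head, no index of $R(m)$ has an arc to $m$. So $m$ is updated at most once in an $m$-phase.

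A head $m$ is updated $O(\Lambda)$ times in an $m$-phase. To see this, let $y$ be the fixed point obtained by freezing the variables beyond $m$ at their current values, and let $e=x-y$, so that $0\le e\le\mathbf 1$. When $m$ is extracted, $\mu=\max_{i<m}e_i$ satisfies $\mu\le\epsilon+\gamma\max\{\mu,e_m\}$, and thus $\mu\le e_m+\epsilon'$. The update replaces $e_m$ by at most $\gamma(e_m+\epsilon')$. After $O(\Lambda)$ updates of $m$ we have $e_m=O(\epsilon)$, and only $O(1)$ more are possible.

Define the *parent* of an update of $j$ as the latest earlier update of an index $m>j$, if there is one. The update lies in the cascade of its parent, so $j\in R(m)$. Updates of $j$ with the same parent lie in one $j$-phase, as do those without a parent.

Now classify each update by the sequence of indices of itself and its ancestors. There are at most $2^n$ such sequences. Since $j\in R(m)$ implies $R(j)\subseteq R(m)$, each sequence contains at most $h$ heads. Each class therefore contains $O(\Lambda^h)$ updates.

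*Lower bound in i).* The case $h=0$ is immediate, so let $h\ge1$. Let $\alpha$ be the least positive entry of $A^*$, and set $\lambda=\alpha^n/2$.

Consider an update of a head $m$, of size $\delta\ge n\epsilon/\lambda$. Let $\Delta$ be the total decrease of $x$ over this update and its cascade. Residuals start nonnegative, and those of indices below $m$ end at most $\epsilon$. Hence

$$
\Delta_m=\delta,\qquad\Delta_j\ge[A^*\Delta]_j-\epsilon\quad(j<m),
$$

and the final residual of $m$ is $[A^*\Delta]_m$. Follow a simple path or cycle from $m$, and use $\alpha^n\delta-n\epsilon\ge\lambda\delta>\epsilon$. We obtain two facts:

(a) every $j\in R(m)$ decreases by at least $\lambda\delta$ during the cascade;

(b) the cascade is immediately followed by another update of $m$, of size at least $\lambda\delta$.

We may assume $N\le\Lambda^h$, since otherwise there is nothing to prove. Take a sequence (6), and set $K=\lfloor\Lambda/(2h\ln(1/\lambda))\rfloor$. By (4), the variable $m_1$ decreases during the run by at least a constant $c_0>0$. So one of its updates has size at least $c_0\Lambda^{-h}$.

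By (b), an update of $m_p$ of size $\delta$ starts a series of $K$ updates of $m_p$ in the same $m_p$-phase. For $p<h$, fact (a) shows that each of their $K$ disjoint cascades contains an update of $m_{p+1}$ of size at least $\lambda^K\delta\Lambda^{-h}$. The $m_{p+1}$-phase of that update lies inside the cascade, so we can repeat the argument there.

All sizes that occur are at least

$$
c_0\lambda^{hK}\Lambda^{-h^2}\ge c_0\sqrt\epsilon\,\Lambda^{-h^2}.
$$

For small $\epsilon$ this exceeds $n\epsilon/\lambda$, which justifies every use of (a) and (b). We have found $K^h=\Omega(\Lambda^h)$ distinct updates of $m_h$.

*Proof of ii).* We may assume $h_0\ge1$. Let $\mathcal C$ be a component that realizes $h_0$, and let $S$ be the set of indices from which $\mathcal C$ can be reached. With $e=x-x^+$, every iterate satisfies

$$
x\ge g(x)\ge g\big(x^++(e\wedge\rho\mathbf 1)\big)=x^++A^*(e\wedge\rho\mathbf 1). \tag{10}
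$$

Call $x$ *near* if $e_i\le\rho$ for all $i\in S$. The first iterate is not near and, for small $\epsilon$, the last one is.

For $j\in S$, the expression $x_j^++[A^*e]_j$ is one of the terms of $g_j(x)$ and involves only indices of $S$. By (10), it equals $g_j(x)$ whenever $x$ is near. From the first near iterate on, the updates of indices in $S$ thus form a least-index run for the affine system on $S$.

At the last iterate that is not near, some $i\in S$ has $e_i>\rho$. Applying (10) along paths gives $e\ge\alpha^{n-1}\rho$ on $\mathcal C$. The next iterate is at least $g(x)$, so it has $e\ge\alpha^n\rho$ on $\mathcal C$. This bound is independent of $\epsilon$, and the lower bound argument for i) applies to a sequence of $h_0$ heads in $\mathcal C$.

*Proof of iii).* Let $H$ have cycle rank $k\ge1$. Choose a strongly connected component $\mathcal C_1$ of cycle rank $k$, and let $m_1$ be its largest index. Deleting $m_1$ leaves a strongly connected component $\mathcal C_2\subset\mathcal C_1$ of cycle rank at least $k-1$. Continuing, we obtain strongly connected sets $\mathcal C_1\supset\dots\supset\mathcal C_k$, each containing a cycle. Their largest indices are heads and form a sequence (6) inside $\mathcal C_1$. ∎
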